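\documentclass[letterpaper,11pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[noadjust]{cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\AX}{\mathbf{A}(\mathcal{X}_n)}
\newcommand{\AD}{\mathbf{A}(\mathcal{D}_n)}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Free and Classical Stable Laws for the Adjacency Spectrum of Geometric Graphs in Growing Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the limiting eigenvalue distribution (LED) of the adjacency matrix of the random geometric graph (RGG) on the torus $\T^d$ under the $\ell_\infty$-metric, when the dimension $d$ and the average degree $a_n$ both diverge. We assume that the radius has a limit smaller than $1/2$ and that $(\log a_n)/d\to\kappa\in[0,\infty]$. After rescaling, the LED is the semicircle law up to an explicit threshold $\kappa_c$. For a vanishing radius, $\kappa_c=2(1-\gamma)$, where $\gamma$ is Euler's constant. Beyond the threshold, the LED is a symmetric \emph{free} stable law whose index decreases from $2$ to $1$. When the number $n$ of nodes is prime and $\kappa\ne\kappa_c$, we prove that the geometric graph on a typical rank-one lattice has, on the same scale, the \emph{classical} stable law of the same index. In that setting, the L\'evy distance between the two spectra tends to zero if and only if $\kappa=\infty$. For every $\ell_p$-metric, we also identify all limit points of the spectrum of the RGG on the scale $\sqrt{a_n}$ as $d,a_n\to\infty$.
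\end{abstract}

\section{\bf Introduction}

Graphs whose edges record proximity are standard models for wireless networks and for similarity between data points. The basic example is the random geometric graph (RGG) \cite{gilbert,penrose}. When the coordinates of a node are its attributes, the dimension is large, and one wants to know how much of the geometry remains visible in the spectrum.

Let $\mathcal X_n=\{x_1,\dots,x_n\}$ consist of independent uniform points of $\T^d=\R^d/\Z^d$. The RGG $G(\mathcal X_n,r_n)$ joins the pairs at toroidal $\ell_p$-distance at most $r_n$. Its average degree is asymptotic to $a_n$, defined as $n$ times the volume of a ball of radius $r_n$. We study the limiting eigenvalue distribution (LED) of its adjacency matrix when $a_n\to\infty$ and $d=d_n\to\infty$.

Hamidouche, Cottatellucci and Avrachenkov \cite{hca} proposed to obtain the LED from a deterministic geometric graph (DGG) on a grid, whose eigenvalues are given by a discrete Fourier transform. For fixed $d$ and sufficiently fast growth of $a_n$, they state that the L\'evy distance between the two unnormalized spectra vanishes. We do not use that statement, which fails for $d=1$ and $r_n\to0$. In that case about a third of the pairs of consecutive nodes have equal closed neighborhoods. This creates an atom at $-1$ (compare \cite{ngb,dk}) that the LED of the grid does not have. Their work nevertheless raises the two questions addressed here. What is the LED, and when can a lattice predict it?

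For fixed $d$ and bounded average degree, the LED exists but is not explicit \cite{bordenave}. In growing dimension, Cao and Zhu \cite{cz} prove the semicircle law for sparse RGGs on the sphere when $a_n\to\infty$ and $d=\Omega(a_n\log(n/a_n))$. Inner-product kernel matrices with $d$ a power of $n$ are treated in \cite{dlmy}. On the torus, Baguley et al.\ \cite{bgps} estimate the large eigenvalues, again for $d$ a power of $n$. Resummation and free probability approximations for Euclidean random matrices are used in physics \cite{mpz,sg}, and a Marchenko--Pastur limit as $d\to\infty$ for certain Fourier sampling matrices appears in \cite{ncv}. The transition found below occurs when $d$ is of order $\log a_n$, which these results do not cover.

Take $p=\infty$, let $r_n$ tend to a limit smaller than $1/2$, and let $(\log a_n)/d\to\kappa$. For the DGG we use a tilted grid, namely a typical rank-one lattice with a prime number $n$ of points. We obtain the following limits, with the same rescaling for both graphs.
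\begin{center}
\begin{tabular}{c|c|c}
 & RGG & DGG\\ \hline
$0\le\kappa<\kappa_c$ & semicircle & Gaussian\\
$\kappa=\kappa_c$ & semicircle & not treated\\
$\kappa_c<\kappa<\infty$ & free $\alpha$-stable & classical $\alpha$-stable\\
$\kappa=\infty$ & Cauchy & Cauchy
\end{tabular}
\end{center}
The index $\alpha=\alpha(\kappa)$ solves an explicit equation and takes every value in $(1,2)$. Thus, for $\kappa\neq\kappa_c$, the lattice does determine the LED of the RGG, through the Bercovici--Pata bijection between classical and free infinitely divisible laws \cite{bp}. The two LEDs are equal only in the Cauchy case. The results on the RGG come from a limit theorem valid for every $\ell_p$-metric.

Several ingredients have precedents. Unitarily invariant matrix models for the bijection were constructed in \cite{bg,cd}. The way a stable index arises from a large deviation rate is the same as for sums of random exponentials \cite{bbm}. Our moment expansion for the lattice is a finite analogue of Rogers' formula \cite{rogers}, which gives Poisson laws \cite{sod} and, for subexponential volumes, Gaussian laws \cite{ss} for random lattices of large dimension. Cauchy laws for the discrepancy of toral translations in boxes are proved in \cite{df}. The link between our two graphs is that the large Fourier coefficients of a ball lie in general position. We deduce this from a quantitative Sylvester--Gallai theorem \cite{dsw}. It yields free independence for random nodes and classical independence for the lattice.

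Section \ref{sec:main} contains the definitions and results, Section \ref{sec:num} evaluates the threshold, and Section \ref{sec:con} concludes. The longer proofs are in the appendices.

\section{\bf Spectral Analysis of RGGs and DGGs}
\label{sec:main}

Throughout, $d\to\infty$ as $n\to\infty$, and $c,C$ are positive constants independent of $n$ that may change from line to line. Estimates are meant for large $n$. We write $\ee(x)=e^{2\pi ix}$.

Let $f$ be the indicator of the $\ell_p$-ball of radius $r_n$ around $0\in\T^d$. A \emph{kernel} is an even real function $g$ on $\T^d$, and $\mathbf M(g)$ is the matrix with zero diagonal and entries $g(x_i-x_j)$ for $i\neq j$. The adjacency matrix of the RGG is $\AX=\mathbf M(f)$. Put
\[
\lambda_k=n\hat f(k)=n\int_{\T^d}f(x)\ee(-k\cdot x)\,dx,\quad k\in\Z^d,
\qquad\text{so that}\qquad \frac1n\sum_k\lambda_k^2=a_n .
\]
A subset of $\Z^d$, or a function on $\Z^d$, is \emph{invariant} if it is preserved by permutations and sign changes of the coordinates. The function $k\mapsto\lambda_k$ is invariant.

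For $n$ prime and $\mathbf z\in\{0,\dots,n-1\}^d$, the rank-one lattice $\mathcal D_n$ has nodes $x'_j=j\mathbf z/n \bmod 1$, $0\le j<n$. The DGG joins them by the same rule as the RGG, and its adjacency matrix $\AD$ is circulant. We take $\mathbf z$ uniform, so convergence in probability is a statement about all but a vanishing fraction of these lattices.

Let $v_n$ and $v_n'$ be the empirical spectral distribution functions of $\AX$ and $\AD$, and let $L$ be the L\'evy distance. A sequence of matrices \emph{has LED $\nu$} if the L\'evy distance between its empirical spectral distribution and $\nu$ tends to zero in probability.

\begin{definition}[\cite{bv,bp}]
Let $\sigma$ be a finite measure on $\R$. The free infinitely divisible law $\nu^{\boxplus}_\sigma$ is the probability measure whose Cauchy transform $G(z)=\int(z-t)^{-1}\nu^\boxplus_\sigma(dt)$ satisfies
\begin{equation}\label{eq:free}
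z=w+\int\frac{1+tw}{w-t}\,\sigma(dt),\qquad w=1/G(z),\quad \operatorname{Im}z>0 .
\end{equation}
Its classical counterpart $\nu^*_\sigma$ has characteristic function
\[
u\mapsto\exp\int\Big(e^{iut}-1-\frac{iut}{1+t^2}\Big)\frac{1+t^2}{t^2}\,\sigma(dt).
\]
Let $\sigma^{(\alpha)}(dt)=\frac\alpha2|t|^{1-\alpha}(1+t^2)^{-1}dt$ for $1\le\alpha<2$, and $\sigma^{(2)}=\delta_0$. The corresponding laws are the symmetric free stable law $\mathsf F_\alpha$ and the symmetric classical stable law $\mathsf S_\alpha$.
\end{definition}

The map $\sigma\mapsto\nu^\boxplus_\sigma$ is weakly continuous \cite{bt}, and the laws $\mathsf F_\alpha$ and $\mathsf S_\alpha$ have densities \cite{bp}. The laws $\mathsf F_2$ and $\mathsf S_2$ are the semicircle and Gaussian laws of variance one, and $\mathsf F_1=\mathsf S_1$ is the Cauchy law of scale $\pi/2$.

\begin{lemma}[\cite{bs}, Appendix A]\label{lem:pert}
The empirical spectral distributions of two Hermitian $n\times n$ matrices $A,B$ satisfy $L^3\le\frac1n\tr(A-B)^2$ and $L\le\frac1n\operatorname{rank}(A-B)$.
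\end{lemma}

The next lemma is the geometric input for both graphs. A sequence of finite sets $S$ in real vector spaces is \emph{spread} if, for each fixed $q$, the largest number of points of $S$ in a $q$-dimensional affine subspace is $o(|S|)$. A tuple of points of $S$ is \emph{clean} if it is affinely independent and its affine hull contains no further point of $S$.

\begin{lemma}\label{lem:gp}
Invariant sets $S\subset\Z^d$ with $d\to\infty$ and $|S|\to\infty$ are spread. If $S$ is spread and $m$ is fixed, all but $o(|S|^m)$ tuples in $S^m$ are clean.
\end{lemma}
\begin{proof}See Appendix \ref{app:gp}.\end{proof}

Call a sequence of kernels $g$ \emph{flat} if $\|g\|_\infty\le C$, $n\|g\|_2^2\le C$ and $n\|g\|_4^4\to0$.

\begin{lemma}\label{lem:mom}
Let $g$ be flat. Suppose that $\tau_k=n\hat g(k)$ is invariant, that $|\tau_k|\le C$, and that $\frac1n\sum_k\tau_k^j\to\mathsf c_j$ for each $j\ge2$. Then the LED of $\mathbf M(g)$ is the law with free cumulants $0,\mathsf c_2,\mathsf c_3,\dots$
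\end{lemma}
\begin{proof}See Appendix \ref{app:mom}.\end{proof}

Given a scale $b_n>0$, we set
\begin{equation}\label{eq:sigma}
t_k=\frac{\lambda_k}{b_n},\qquad \sigma_n=\frac1n\sum_k\frac{t_k^2}{1+t_k^2}\,\delta_{t_k},\qquad \Delta_n=\int t\,\sigma_n(dt).
\end{equation}

\begin{theorem}\label{thm:gen}
Let $d\to\infty$ and $b_n\to\infty$, and let $p\in[1,\infty]$ and $r_n$ be arbitrary. Suppose that $\sigma_n$ converges weakly to a finite measure $\sigma$, and that
\[
\text{\rm(a)}\ \ \sigma(\{0\})=0\qquad\text{or}\qquad
\text{\rm(b)}\ \ \lim_{M\to\infty}\limsup_{n\to\infty}\frac1n\sum_{|t_k|>M}|t_k|=0 .
\]
Then $\AX/b_n+\Delta_n\mathbf I$ has LED $\nu^\boxplus_\sigma$.
\end{theorem}
\begin{proof}See Appendix \ref{app:gen}.\end{proof}

If $b_n=\sqrt{a_n}\to\infty$, then $\frac1n\sum t_k^2=1$. Hence (b) holds, $(\sigma_n)$ is relatively compact, and $\Delta_n$ converges whenever $\sigma_n$ does. Theorem \ref{thm:gen} therefore identifies every limit point of the spectrum of $\AX/\sqrt{a_n}$, for every $p$. This scale can be too large, in which case the limit is a point mass.

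We now find the right scale for the $\ell_\infty$-metric. Our assumptions are
\begin{equation}\label{eq:H}
p=\infty,\qquad d\to\infty,\qquad \rho_n:=2r_n\to\rho\in[0,1),\qquad a_n=n\rho_n^d\to\infty,\qquad \frac{\log a_n}{d}\to\kappa\in[0,\infty].
\end{equation}
With $\sinc x=\sin(\pi x)/(\pi x)$, we have $\lambda_k=a_n\prod_{i=1}^d\sinc(\rho_nk^{(i)})$, where $k^{(i)}$ is the $i$th coordinate of $k$. For $s>1$ define
\[
Z_\rho(s)=\rho\sum_{m\in\Z}|\sinc(\rho m)|^s\quad(\rho>0),\qquad Z_0(s)=\int_\R|\sinc x|^s\,dx,
\]
\[
h_\rho(s)=\log Z_\rho(s)-s\,(\log Z_\rho)'(s),\qquad \kappa_c=h_\rho(2).
\]
The \emph{index} $\alpha$ is $2$ if $\kappa\le\kappa_c$, the solution of $h_\rho(\alpha)=\kappa$ if $\kappa_c<\kappa<\infty$, and $1$ if $\kappa=\infty$. When $\kappa\ge\kappa_c$, let $\alpha_n$ solve $h_{\rho_n}(\alpha_n)=(\log a_n)/d$, and put
\[
\mu=-(\log Z_{\rho_n})'(\alpha_n),\qquad v^2=(\log Z_{\rho_n})''(\alpha_n),\qquad
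\theta_n=a_ne^{-d\mu}\big(\alpha_nv\sqrt{2\pi d}\big)^{-1/\alpha_n}.
\]
The scale is $b_n=\sqrt{a_n}$ if $\kappa<\kappa_c$, and $b_n=\theta_n$ if $\kappa>\kappa_c$. If $\kappa=\kappa_c$, it is the unique $b_n$ for which $\sigma_n(\R)=1$.

\begin{lemma}\label{lem:cube}
Assume \eqref{eq:H}. Then $\kappa_c>0$, and $h_\rho$ is a decreasing bijection from $(1,2]$ to $[\kappa_c,\infty)$. Moreover:
\begin{enumerate}
\item[(a)] If $\kappa<\kappa_c$, then $\frac1n\sum_{|t_k|>e^{-cd}}(|t_k|+t_k^2)\le e^{-cd}$ for some $c>0$.
\item[(b)] If $\kappa\ge\kappa_c$, then $\alpha_n$ exists for large $n$, $\alpha_n\to\alpha$ and $\theta_n\to\infty$. For all $u>0$ and both signs,
\[
\tfrac1n\#\{k:\pm\lambda_k>u\theta_n\}\to\tfrac12u^{-\alpha},\qquad
\tfrac1n\#\{k:|\lambda_k|>u\theta_n\}\le Cu^{-\alpha_n},
\]
with $C$ independent of $u$.
\item[(c)] If $\kappa>\kappa_c$, then $\Delta_n\to0$. For each $u>0$, only $o(n)$ frequencies satisfy both $|t_k|>u$ and $\|k\|_\infty>n^{1/\sqrt d}$.
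\end{enumerate}
\end{lemma}
\begin{proof}See Appendix \ref{app:cube}.\end{proof}

The following two theorems are our main results.

\begin{theorem}\label{thm:rgg}
Under \eqref{eq:H}, the matrix $\AX/b_n$ has LED $\mathsf F_\alpha$.
\end{theorem}
\begin{proof}
We apply Theorem \ref{thm:gen}. If $\kappa<\kappa_c$, Lemma \ref{lem:cube}(a) gives $\sigma_n\to\delta_0$, $\Delta_n\to0$ and condition (b). If $\kappa>\kappa_c$, then $\alpha<2$, and Lemma \ref{lem:cube}(b),(c) give $\sigma_n\to\sigma^{(\alpha)}$ and $\Delta_n\to0$, so condition (a) holds.

Let $\kappa=\kappa_c$. Since $\int t^2(M^2+t^2)^{-1}|t|^{-3}dt=\infty$, Lemma \ref{lem:cube}(b) shows that $\frac1n\sum_k\lambda_k^2/(M^2\theta_n^2+\lambda_k^2)\to\infty$ for every $M$. Hence $b_n/\theta_n\to\infty$. For each $\epsilon>0$ it follows that $\frac1n\sum_{|t_k|>\epsilon}|t_k|\le C_\epsilon(\theta_n/b_n)^{\alpha_n}\to0$. Again $\sigma_n\to\delta_0$, $\Delta_n\to0$ and condition (b) holds.
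\end{proof}

\begin{theorem}\label{thm:dgg}
Assume \eqref{eq:H}, with $n$ prime and $\kappa\ne\kappa_c$. Then $\AD/b_n$ has LED $\mathsf S_\alpha$.
\end{theorem}
\begin{proof}See Appendix \ref{app:dgg}.\end{proof}

We can now compare the unnormalized spectra, as proposed in \cite{hca}.

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{thm:dgg}, in probability,
\[
L(v_n,v_n')\to\sup_x\big|\mathsf F_\alpha((-\infty,x])-\mathsf S_\alpha((-\infty,x])\big| .
\]
The limit is zero if and only if $\kappa=\infty$, that is, $d=o(\log a_n)$.
\end{corollary}
\begin{proof}
The limit laws have no atoms, so the rescaled distribution functions converge uniformly. Since $b_n\to\infty$, a horizontal shift by at most one changes $v_n$ and $v'_n$ by $o(1)$. This gives the limit.

To decide when it vanishes, consider $m(y)=\int y^2(y^2+t^2)^{-1}\nu(dt)$ as $y\to\infty$. For $\nu=\mathsf F_\alpha$, equation \eqref{eq:free} at $z=iy$ reads $m=1-c_1y^{-\alpha}m^\alpha$ with $c_1>0$. Hence
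\[
m(y)=1-c_1y^{-\alpha}+\alpha c_1^2y^{-2\alpha}+O(y^{-3\alpha}).
\]
The law $\mathsf S_\alpha$ has characteristic function $e^{-c_2|u|^\alpha}$ with $c_2>0$, and for this law
\[
m(y)=\int_0^\infty e^{-u-c_2(u/y)^\alpha}du=1-c_2\Gamma(1+\alpha)y^{-\alpha}+\tfrac12c_2^2\Gamma(1+2\alpha)y^{-2\alpha}+O(y^{-3\alpha}).
\]
Equality forces $\Gamma(1+\alpha)^2=\Gamma(2)\Gamma(2\alpha)$. By strict log-convexity of $\Gamma$, this means $\alpha=1$.
\end{proof}

\section{\bf Numerical Results}
\label{sec:num}

We evaluate the threshold in two cases. The values come from closed formulas, not from simulations.

Suppose that $r_n\to0$. Then $\kappa_c=\E\log(U^2/\sin^2U)$, where $U$ has density $\sin^2u/(\pi u^2)$. Since $\sum_j(u+j\pi)^{-2}=\sin^{-2}u$, the variable $U$ is uniform modulo $\pi$, and $\E\log\sin^2U=-2\log2$. Differentiating
\[
\E|U|^s=\frac{2^{1-s}\,\Gamma(s)\sin(\pi s/2)}{\pi(1-s)}
\]
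at $s=0$ gives $\E\log|U|=1-\gamma-\log2$. Therefore
\[
\kappa_c=2(1-\gamma)\approx0.8456 .
\]
The semicircle law breaks down when $a_n^{1/d}$ passes $e^{\kappa_c}\approx2.329$.

Suppose that $r_n=1/4$, so that $a_n=n2^{-d}$. Then $Z_{1/2}(s)=\frac12+(2^s-1)\pi^{-s}\zeta(s)$, and
\[
\kappa_c=\log\pi-\tfrac43\log2-\zeta'(2)/\zeta(2)\approx0.7905,\qquad h_{1/2}(3/2)\approx1.801 .
\]
The transition occurs at $d\approx0.674\log n$. The index is $3/2$ at $d\approx0.401\log n$, and the LED is Cauchy when $d\to\infty$ with $d=o(\log n)$.

\section{\bf Conclusion}
\label{sec:con}

Under \eqref{eq:H}, the adjacency spectrum of the RGG passes from the semicircle law to the Cauchy law through all symmetric free stable laws of intermediate index. Away from the threshold, a typical rank-one lattice of prime size passes through their classical counterparts. We have not treated fixed $d$ or the lattice at $\kappa=\kappa_c$. For $p<\infty$, and for $r_n\to1/2$, Theorem \ref{thm:gen} applies but we have not evaluated its limit.

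\appendices

\section{Proof of Lemma \ref{lem:gp}}
\label{app:gp}

We use the following result, which sharpens a theorem of Barak, Dvir, Wigderson and Yehudayoff. Reducing flats to lines by projection is also an idea from that line of work.

\begin{lemma}[\cite{dsw}, Corollary 1.11]\label{lem:sg}
Let $V$ be a set of $N$ points in a complex affine space. Suppose that at least $\delta N^2$ unordered pairs lie on lines containing three or more points of $V$. Then at least $\delta N/6$ points of $V$ lie in an affine subspace of dimension $O(1/\delta)$.
\end{lemma}

Let $k\ne0$ and let $\pi$ be a uniform signed permutation. Then $\E(\pi k)(\pi k)^{\mathsf T}=\|k\|_2^2\,\mathbf I/d$. If $P_V$ is the orthogonal projection onto a linear subspace $V$, this gives
\[
\Pp\{\pi k\in V\}\le\E\|P_V\pi k\|_2^2/\|k\|_2^2=(\dim V)/d .
\]
Summing over orbits, a $q$-dimensional affine subspace contains at most $1+(q+1)|S|/d$ points of an invariant set $S$. This proves the first assertion.

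Let $S$ be spread. Then all but $o(|S|^m)$ of the $m$-tuples are affinely independent. We argue by induction on $m$, the case $m=1$ being trivial. Suppose that along a subsequence at least $\delta|S|^m$ tuples are not clean. By the induction hypothesis and averaging, there are $k_1,\dots,k_{m-2}$ and at least $\delta|S|^2/2$ ordered pairs $(k,k')$ with two properties:
\begin{itemize}
\item the tuples $(k_1,\dots,k_{m-2},k)$ and $(k_1,\dots,k_{m-2},k')$ are clean;
\item the tuple $(k_1,\dots,k_{m-2},k,k')$ is affinely independent, and its hull contains a further point $k''\in S$.
\end{itemize}
Send each $x\in S\setminus\{k_1,\dots,k_{m-2}\}$ to the projective class of $(1,x)$ modulo the span of the vectors $(1,k_i)$. By the first property, this map is well defined, and $k$ and $k'$ are alone in their fibers. Thus distinct pairs have distinct images, and the images of $k,k',k''$ are three distinct collinear points.

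The image has between $c|S|$ and $|S|$ points. Apply Lemma \ref{lem:sg} in an affine chart containing it. We find $c|S|$ image points in a subspace of bounded dimension. Their preimages lie in an affine subspace of bounded dimension, which contradicts the assumption that $S$ is spread. \qed

\section{Proof of Lemma \ref{lem:mom}}
\label{app:mom}

In this appendix we show that only noncrossing partitions contribute to the moments. We first turn general position into an estimate on kernels.

\begin{lemma}\label{lem:flat}
Let $w_k$ be invariant, with $0\le w_k\le C$ and $\sum_kw_k\le Cn$. Then continuous kernels $u$ with $|n\hat u(k)|\le w_k$ are flat.
\end{lemma}
\begin{proof}
The bounds on $\|u\|_\infty$ and $n\|u\|_2^2$ are immediate. Also,
\[
n\|u\|_4^4\le n^{-3}\sum_{k_1+k_2=k_3+k_4}w_{k_1}w_{k_2}w_{k_3}w_{k_4}.
\]
Fix $\eta>0$ and let $S=\{k:w_k>\eta\}$, so that $|S|\le Cn/\eta$. Terms with some $k_i\notin S$ contribute $O(\eta)$. If all four points lie in $S$, then $(k_1,k_2,k_3)$ is not clean. By Lemma \ref{lem:gp} there are $o(n^3)$ such triples; this is trivial along subsequences where $|S|$ is bounded. Now let $\eta\to0$.
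\end{proof}

Call a sequence of kernels $u$ \emph{admissible} if $u=g$, or if $u$ is continuous and $|n\hat u(k)|\le C\tau_k^2$. Admissible kernels are flat and satisfy $|n\hat u(k)|\le C|\tau_k|$. Let $H=(V,E)$ be a fixed connected multigraph with even degrees, loops allowed, and with an admissible kernel $u_e$ on each edge. Put
\[
W(H)=n^{|V|-1}\int\prod_{e=ij\in E}u_e(x_i-x_j)\prod_{i\in V}dx_i .
\]
A \emph{cactus} is a connected multigraph in which each edge lies on exactly one cycle. We claim that
\begin{equation}\label{eq:cactus}
W(H)=O(1),\qquad\text{and}\qquad W(H)\to0\ \text{ unless $H$ is a cactus.}
\end{equation}

\emph{Step 1: four-edge-connected graphs.} Suppose that $|V|\ge2$ and $H$ is $4$-edge-connected. We show that for any edge $e_1$,
\begin{equation}\label{eq:four}
n^{|V|-1}\int\prod_{e\ne e_1}|u_e|\to0 .
\end{equation}
Choose an edge $e_2\ne e_1$ that is not a loop. Every partition of $V$ into $j\ge2$ parts is crossed by at least $2j-2$ edges of $H-e_1-e_2$. By the theorem of Nash-Williams and Tutte \cite{oxley}, this condition gives two edge-disjoint spanning trees $T_1,T_2$ in that graph. The Cauchy--Schwarz inequality and integration along each tree give
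\[
n^{|V|-1}\int\prod_{e\in T_1\cup T_2}|u_e|\le\prod_{e\in T_1\cup T_2}\sqrt n\,\|u_e\|_2 .
\]
All other factors are bounded, so the region $|u_{e_2}|\le\epsilon$ contributes $O(\epsilon)$ to \eqref{eq:four}. On the remaining region, exchange $e_2$ with a suitable edge of $T_1$ and use
\[
n\int u_{e_2}^2\,\mathrm I\{|u_{e_2}|>\epsilon\}\le\epsilon^{-2}n\|u_{e_2}\|_4^4\to0.
\]
This proves \eqref{eq:four}.

\emph{Step 2: induction on $|V|$.} The claim \eqref{eq:cactus} is clear for $|V|=1$. All edge cuts of $H$ have even size, so by Step 1 we may assume that some cut has size two. Choose a minimal $U\subset V$ with exactly two boundary edges $e,e'$. Let $i,i'\in U$ and $j,j'\notin U$ be their endpoints.

Let $\omega$ be the image under $x_i-x_{i'}$ of the signed measure $n^{|U|-1}\prod_{e''\subset U}u_{e''}\,dx_U$. Integrating over $x_U$, with the factor $n^{|U|}$, replaces $U,e,e'$ by one edge $jj'$ with kernel
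\[
u=n\,u_e*\omega*u_{e'},\qquad |n\hat u(k)|\le C\|\omega\|\,\tau_k^2 .
\]
Here $\|\omega\|$ is the total variation. The new graph $H'$ is connected and has even degrees. If $|U|=1$, then $\|\omega\|=O(1)$, and $H$ is a cactus whenever $H'$ is. The induction hypothesis then gives \eqref{eq:cactus}.

If $|U|\ge2$, add an edge $ii'$ to the graph induced on $U$. Each cut of the resulting graph has a side meeting at most one of $e,e'$, and this side has a boundary of the same size in $H$. By minimality of $U$, the resulting graph is $4$-edge-connected. Now \eqref{eq:four} gives $\|\omega\|\to0$, and the induction hypothesis gives $W(H)=O(\|\omega\|)\to0$.

\emph{Step 3: moments.} Grouping closed walks by their coincidences gives
\[
\frac1n\E\tr\mathbf M(g)^m=\sum_\pi(1+o(1))\,W(H_\pi).
\]
Here $\pi$ runs over the partitions of the vertices of an $m$-cycle whose quotient $H_\pi$ has no loop, and every edge carries $g$. The quotient is a cactus exactly when $\pi$ is noncrossing. Its cycles are then the blocks of the Kreweras complement of $\pi$. The weight of a cactus factors over its cycles, and a cycle of length $j$ has weight $\frac1n\sum_k\tau_k^j$.

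The limit is therefore the sum of $\prod_{B}\mathsf c_{|B|}$ over noncrossing partitions without singletons, the product being over blocks. This is the free moment-cumulant formula \cite{ns}. The limiting moments grow at most exponentially, so the expected spectral distribution converges. Finally, moving one node changes the spectral distribution function by at most $2/n$. The bounded differences inequality gives convergence in probability. \qed

\section{Proof of Theorem \ref{thm:gen}}
\label{app:gen}

Choose $M>1$ such that $\pm M$ and $\pm1/M$ are not atoms of $\sigma$. Let $B=\{1/M<|t|\le M\}$ in case (a), and $B=[-M,M]$ in case (b). Write
\[
f/b_n=g+g'+g'',
\]
where $g$ collects the frequencies with $t_k\in B$, the trigonometric polynomial $g'$ collects those with $|t_k|>M$, and $g''$ is the rest. In case (b), $g''=0$.

We check that $g$ is flat. In case (a) it has $O(n)$ frequencies, and Lemma \ref{lem:flat} applies. In case (b), we have $n\|g\|_2^2\le(1+M^2)\sigma_n(\R)$ and $\|g\|_\infty\le b_n^{-1}+\frac1n\sum_{|t_k|>M}|t_k|\le C$. Given $\epsilon>0$, choose $M'>M$ such that $\frac1n\sum_{|t_k|>M'}|t_k|\le\epsilon$ for large $n$. Let $u$ be the part of $f/b_n$ with $M<|t_k|\le M'$. It is flat by Lemma \ref{lem:flat}, and $|g|\le|u|+2\epsilon$. Splitting according to whether $|u|\le\epsilon$, we obtain
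\[
n\|g\|_4^4\le9\epsilon^2n\|g\|_2^2+81\,n\|u\|_4^4 .
\]
Hence $n\|g\|_4^4\to0$.

By Lemma \ref{lem:mom}, the LED of $\mathbf M(g)$ has mean zero and free cumulants $\int_Bt^{j-2}(1+t^2)\,d\sigma$ for $j\ge2$. Since $\frac{1+tw}{w-t}=t+\frac{1+t^2}{w-t}$, the matrix $\mathbf M(g)+(\int_Bt\,d\sigma)\mathbf I$ has LED $\nu^\boxplus_{\sigma|_B}$. The remaining terms satisfy
\begin{align*}
\tfrac1n\operatorname{rank}\big(\mathbf M(g')+g'(0)\mathbf I\big)&\le\tfrac1n\#\{k:|t_k|>M\}\le2\sigma_n(\{|t|>M\}),\\
\tfrac1n\E\tr\mathbf M(g'')^2&\le n\|g''\|_2^2\le2\sigma_n([-M,M]\setminus B),\\
\Delta_n-g'(0)&=\int_{|t|\le M}t\,d\sigma_n-\int_{|t|>M}\frac{d\sigma_n}{t}=\int_Bt\,d\sigma+O(1/M)+o(1).
\end{align*}
Let $n\to\infty$ and then $M\to\infty$. Lemma \ref{lem:pert} and the continuity of $\sigma\mapsto\nu_\sigma^\boxplus$ complete the proof. \qed

\section{Proof of Lemma \ref{lem:cube}}
\label{app:cube}

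We use exponential tilting and a local limit theorem. The estimates have to remain uniform as $\alpha_n\to1$. Fix $\rho_1\in(\rho,1)$.

\emph{Step 1: the tilted law.} By dominated convergence and Riemann sums, $Z_\varrho(s)$ and its $s$-derivatives are jointly continuous for $\varrho\in[0,\rho_1]$ and $\operatorname{Re}s>1$. The same holds if the sign of $\sinc$ is inserted in the sum. For $\varrho>0$ and $s=1+\beta\in(1,3]$, let
\[
\Pp\{K=m\}=\frac{\varrho\,|\sinc(\varrho m)|^s}{Z_\varrho(s)},\qquad \sinc(\varrho K)=\varsigma e^{-Y},\quad \varsigma=\pm1,\quad Y\ge0 .
\]
Then $\E Y=-(\log Z_\varrho)'(s)$ and $\operatorname{Var}Y=(\log Z_\varrho)''(s)>0$.

Each interval $[j,j+1]$ contains at least $\rho_1/(2\varrho)$ points $\varrho m$ at which $|\sin\pi\varrho m|\ge\cos(\pi\rho_1/2)$. Hence $Z_\varrho(s)\asymp1/\beta$. At most $Ce^y/\varrho$ integers satisfy $|\sinc(\varrho m)|\ge e^{-y-1}$, so
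\begin{equation}\label{eq:conc}
\Pp\{y\le Y\le y+1\}\le C\beta e^{-\beta y},\qquad y\ge0 .
\end{equation}
It follows, uniformly in $\varrho$ and $s$, that
\begin{equation}\label{eq:mts}
\E Y\asymp\beta^{-1},\qquad\operatorname{Var}Y\asymp\beta^{-2},\qquad\E Y^3\le C\beta^{-3}.
\end{equation}
The lower bounds come from \eqref{eq:conc} for small $\beta$, and from compactness otherwise.

Now $h_\varrho(s)=\log Z_\varrho(s)+s\,\E Y$ tends to infinity as $s\downarrow1$, uniformly in $\varrho$. Its derivative is $-s(\log Z_\varrho)''(s)<0$. Both facts also hold for $\varrho=0$. Parseval's identity gives $Z_\varrho(2)=1$, so $\kappa_c=-2Z_\rho'(2)>0$. This proves the assertions about $h_\rho$ and $\alpha_n$.

If $\kappa<\kappa_c$ and $\delta>0$ is small and fixed, then
\[
\frac1n\sum_k|t_k|^{2+\delta}=a_n^{\delta/2}Z_{\rho_n}(2+\delta)^d
=\exp\Big(d\Big[\frac\delta2(\kappa-\kappa_c)+O(\delta^2)+o(1)\Big]\Big)\le e^{-cd}.
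\]
Part (a) follows, with a smaller $c$.

From now on $\kappa\ge\kappa_c$, $\varrho=\rho_n$ and $\beta=\alpha_n-1$, so that $Y$ has mean $\mu$ and variance $v^2$. Put $w_n=\alpha_n^{-1}\log(\alpha_nv\sqrt{2\pi d})$. Then $\log\theta_n=d(\log Z_{\rho_n}(\alpha_n)+\beta\mu)-w_n$. This tends to infinity, because $\beta\mu\ge c$, $Z_{\rho_n}(\alpha_n)\ge\max(1-o(1),c/\beta)$ and $w_n\le\log(C\sqrt d/\beta)$.

Take $d$ independent copies $(K_i,\varsigma_i,Y_i)$, and let $\bar\varsigma=\prod_i\varsigma_i$ and $T=\sum_iY_i-d\mu-w_n$. The definition of $\alpha_n$ says that $a_n=Z_{\rho_n}(\alpha_n)^de^{\alpha_nd\mu}$. For $F$ with $F(0)=0$, it gives the exact identity
\begin{equation}\label{eq:tilt}
\frac1n\sum_kF(\lambda_k/\theta_n)=\alpha_nv\sqrt{2\pi d}\ \E\big[e^{\alpha_nT}F(\bar\varsigma e^{-T})\big].
\end{equation}

\emph{Step 2: characteristic functions.} Let $\chi(u)=\E e^{iuY}$ and $\chi_-(u)=\E\varsigma e^{iuY}$. Fix $U\ge2$. With constants depending on $U$, we show that for $|u|\le U$,
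\begin{equation}\label{eq:cf}
|\chi(u)|\le e^{-c\min(1,u^2/\beta^2)},\qquad|\chi_-(u)|\le\min(1-c,C\beta),\qquad\int_{-U}^U\big(|\chi|^2+|\chi_-|^2\big)\le C\beta .
\end{equation}
For the last bound, integrate $|\chi|^2$ and $|\chi_-|^2$ against $e^{-u^2/2}$. Each integral is at most $\sqrt{2\pi}\,\E e^{-(Y_1-Y_2)^2/2}$, which is $O(\beta)$ by \eqref{eq:conc}.

Next let $s=\alpha_n-iu$. Uniformly for $|\vartheta|\le1/2$,
\begin{equation}\label{eq:exp}
\rho_n\sum_{m\ge1/\rho_n}\ee(\vartheta m)(\rho_nm)^{-s}=\int_1^{\max(1,\rho_n/|\vartheta|)}x^{-s}\,dx+O(1).
\end{equation}
Indeed, the $m$th term has modulus at most $1/m$. For $m\le1/|\vartheta|$ we may therefore replace $\ee(\vartheta m)$ by $1$ at a total cost $O(1)$, and then compare with the integral. The terms with $m>1/|\vartheta|$ sum to $O(1)$ by partial summation. The integral in \eqref{eq:exp} is even in $\vartheta$ and has modulus at most $2/|u|$.

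The periodic functions $|\sin\pi x|^s$ and $\operatorname{sgn}(\sin\pi x)|\sin\pi x|^s$ are uniformly Lipschitz. Their Fourier coefficients thus have bounded $\ell_1$-norm. Insert their Fourier series in the sums defining $\chi$ and $\chi_-$, and apply \eqref{eq:exp}. The terms with $|m|<1/\rho_n$ contribute $O(1)$ before normalization. The second function is odd, so its main terms cancel. Dividing by $Z_{\rho_n}(\alpha_n)\asymp1/\beta$, we get
\begin{equation}\label{eq:cf2}
|\chi(u)|\le C\beta(1+1/|u|),\qquad|\chi_-(u)|\le C\beta .
\end{equation}

For $|u|\le\delta\beta$ with $\delta$ small, the first bound in \eqref{eq:cf} follows from \eqref{eq:mts} and Taylor's formula. For the remaining bounds we distinguish two cases.

Suppose that $\beta\to0$. Then \eqref{eq:cf2} handles $\chi_-$, and gives $|\chi(u)|\le1/2$ for $|u|\ge C'\beta$ with $C'$ large. By \eqref{eq:conc}, the variables $\beta Y$ are tight and all their limit laws have densities. Hence $|\chi(u)|\le1-c$ for $\delta\beta\le|u|\le C'\beta$.

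Suppose that $\alpha>1$. Then $\chi$ and $\chi_-$ converge locally uniformly to their versions with parameters $(\rho,\alpha)$. Both signs occur under that law, and $|\chi_-(u)|=1$ implies $|\chi(2u)|=1$. So it suffices to show that the limiting $Y$ is nonlattice. For $\rho=0$ it has a density. For $\rho>0$ and small $\eta$, choose $j\ge1$ with $j\rho$ within $\eta^2$ of an integer, and $m=j/\eta+O(1)$ with $|\sin\pi\rho m|\ge c$. The values of $Y$ at $m$ and $m+j$ differ by $\eta+O(\eta^2)$. Thus $Y$ is nonlattice, and \eqref{eq:cf} is proved.

\emph{Step 3: the local limit theorem.} Let $\varphi$ be integrable, with $\hat\varphi(u)=\int\varphi(x)e^{-iux}dx$ supported in $[-U,U]$. Then
\[
\E\varphi(T-x)=\frac1{2\pi}\int\hat\varphi(u)\,e^{-iu(x+d\mu+w_n)}\chi(u)^d\,du .
\]
By \eqref{eq:cf}, the range $|u|>\beta$ contributes $O(\beta e^{-cd})$, and the range $|u|\le\beta$ contributes $O(\beta/\sqrt d)$, uniformly in $x$. Taking $\varphi$ above the indicator of $[0,1]$ gives
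\begin{equation}\label{eq:sup}
\sup_x\Pp\{x\le T\le x+1\}\le\frac C{v\sqrt d}.
\end{equation}
For $x=0$, substitute $u=u'/(v\sqrt d)$. Since $w_n=o(v\sqrt d)$, the estimates \eqref{eq:mts} and dominated convergence give $v\sqrt{2\pi d}\,\E\varphi(T)\to\int\varphi$. Replacing $\chi$ by $\chi_-$ gives
\begin{equation}\label{eq:signed}
v\sqrt d\,\big|\E\bar\varsigma\varphi(T)\big|\le C\|\varphi\|_1\,\beta^{-1}\sqrt d\,\min(1-c,C\beta)^d=o(\beta)\|\varphi\|_1 .
\end{equation}
The indicator of a bounded interval can be squeezed between two such functions $\varphi$ with arbitrarily close integrals; see \cite[Ch.~10]{breiman} for this standard step. Hence $v\sqrt{2\pi d}\,\Pp\{\bar\varsigma=\pm1,\,T\in I\}\to|I|/2$ for each bounded interval $I$. Together with \eqref{eq:tilt} and \eqref{eq:sup}, this proves (b).

\emph{Step 4: part (c).} Now $\beta<1$ and $b_n=\theta_n$. By \eqref{eq:tilt},
\[
\Delta_n=\alpha_nv\sqrt{2\pi d}\ \E\bar\varsigma\psi(T),\qquad\psi(x)=\frac{e^{\beta x}}{1+e^{2x}} .
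\]
We have $\|\psi\|_1\le C/\beta$ and $\sum_j\sup_{[j,j+1]}|\psi'|\le C$. Fix a Schwartz function $\Phi$ of integral one with $\hat\Phi$ supported in $[-1,1]$, and let $\varphi$ be the convolution of $\psi$ with $U\Phi(U\,\cdot)$. Then $\sum_j\sup_{[j,j+1]}|\psi-\varphi|\le C/U$, with $C$ independent of $U$. By \eqref{eq:sup} and \eqref{eq:signed}, $\limsup|\Delta_n|\le C/U$. Hence $\Delta_n\to0$.

Finally, $\rho_n\ge n^{-1/d}$ and $\log n\ge\log a_n=d\,h_{\rho_n}(\alpha_n)\ge cd/\beta$. Therefore
\[
\Pp\{|K|>n^{1/\sqrt d}\}\le C\big(\rho_nn^{1/\sqrt d}\big)^{-\beta}\le Ce^{-c\sqrt d}.
\]
The identity \eqref{eq:tilt} holds term by term. Restrict it to $|K_i|>n^{1/\sqrt d}$, condition on $K_i$, and use \eqref{eq:sup} for the other $d-1$ summands. Summing over $i$, the number of frequencies in (c) is at most $C_u\,nd\,e^{-c\sqrt d}=o(n)$. \qed

\section{Proof of Theorem \ref{thm:dgg}}
\label{app:dgg}

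We write an eigenvalue of the DGG as a sum of the $\lambda_k$ over a random hyperplane modulo $n$. We then treat the two sides of the threshold separately.

\subsection{Reduction to a random hyperplane}

Replacing $r_n$ by $(\lfloor nr_n\rfloor+\frac12)/n$ does not change the DGG. It changes $a_n$ by at most $d\rho_1^{d-1}=o(1)$, and so changes $o(n)$ edges of the RGG on average. By Lemma \ref{lem:pert} and Theorem \ref{thm:rgg}, applied to both radii, the two scales $b_n$ are asymptotically equal. We may thus assume that $n\rho_n$ is an odd integer.

Let $Q=\{k\in\Z^d:\|k\|_\infty<n/2\}$. For $y\in\Z^d$, the discrete Fourier transform gives
\[
f(y/n)=\frac1n\sum_{k\in Q}\tilde\lambda_k\,\ee(k\cdot y/n),\qquad
\tilde\lambda_k=n\prod_{i=1}^d\frac{\sin(\pi\rho_nk^{(i)})}{n\sin(\pi k^{(i)}/n)},
\]
where a factor with $k^{(i)}=0$ equals $\rho_n$. The $j$th eigenvalue of $\AD$ is
\[
\sum_{l=1}^{n-1}f(l\mathbf z/n)\,\ee(-jl/n)=\sum_{k\in Q}\tilde\lambda_k\Big(\xi_k-\frac1n\Big),\qquad\xi_k=\mathrm I\{k\cdot\mathbf z\equiv j \bmod n\}.
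\]
Take $j$ uniform. Then the $\xi_k$ are pairwise independent with mean $1/n$, so for any coefficients $s_k$,
\begin{equation}\label{eq:var}
\E\Big(\sum_{k\in Q}s_k\big(\xi_k-\tfrac1n\big)\Big)^2\le\frac1n\sum_{k\in Q}s_k^2 .
\end{equation}
The numbers $\tilde\lambda_k$ and $\lambda_k$ have the same sign, $|\tilde\lambda_k|\ge|\lambda_k|$, and $\sum_Q\tilde\lambda_k^2=na_n=\sum_{\Z^d}\lambda_k^2$. Hence
\[
\frac1n\sum_{k\in Q}(\tilde\lambda_k-\lambda_k)^2\le\frac1n\sum_{k\notin Q}\lambda_k^2\le Cd\rho_n^{d-1}\to0 .
\]
We may therefore replace the rescaled eigenvalue by $X=\sum_{k\in Q}t_k(\xi_k-1/n)$.

Let $X'$ be defined with the same $\mathbf z$ and an independent uniform index $j'$. It suffices to prove that $(X,X')$ converges in law to $\mathsf S_\alpha\otimes\mathsf S_\alpha$. Indeed, the spectral average of a bounded continuous function then has the correct limiting mean and a vanishing variance.

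Note that \eqref{eq:H} implies $d=O(\log n)$ and $1/\rho_n\le n^{1/d}=n^{o(1)}$. We will also use the following fact. An integer matrix with a bounded number of columns and entries of size $n^{o(1)}$ has the same rank modulo $n$ as over $\mathbb Q$, since all its minors are smaller than $n$ in absolute value.

\subsection{The case $\kappa>\kappa_c$}

Fix $\eta>0$. By \eqref{eq:var} and Lemma \ref{lem:cube}(b), the terms of $X$ with $|t_k|\le\eta$ have total variance at most $C\eta^{2-\alpha_n}$. All frequencies with $|t_k|>\eta$ belong to $Q$, because $|\lambda_k|\le n/\|k\|_\infty$ and $b_n\to\infty$. Their centering term $\frac1n\sum_{|t_k|>\eta}t_k$ differs from $\Delta_n$ by the $\sigma_n$-integral of a bounded odd function that is continuous except at $\pm\eta$. It therefore tends to zero. Let
\[
S=\{k:|t_k|>\eta,\ \|k\|_\infty\le n^{1/\sqrt d}\}.
\]
By Lemma \ref{lem:cube}(c), with probability tending to one, $\xi_k=0$ for all $k\notin S$ with $|t_k|>\eta$. It remains to study $\sum_{k\in S}t_k\xi_k$ and its analogue for $j'$.

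The set $S'=\{0,1\}\times S$ is spread and has size of order $n$. Let $\Xi\subset S'$ be the zero set of
\[
(\epsilon,k)\mapsto k\cdot\mathbf z-j-\epsilon(j'-j)\bmod n ,
\]
which is a uniformly random affine function. By the fact on ranks, for fixed $m$ an affinely independent $m$-tuple of $S'$ lies in $\Xi$ with probability $n^{-m}$.

By Lemma \ref{lem:gp}, the probability that $\Xi$ contains an independent tuple of length at most $m$ that is not clean tends to zero. Every dependent $m$-tuple of distinct points contains such a tuple. So, with probability tending to one, all $m$-tuples of distinct points of $\Xi$ are clean.

Let $N_m$ be the number of clean $m$-tuples in $\Xi$. Given that a particular clean tuple lies in $\Xi$, every other point of $S'$ does so with probability $1/n$. Hence
\[
\E N_m^{1+1/m}\le\E\big[N_m|\Xi|\big]\le\big(m+|S'|/n\big)\,\E N_m\le C,
\]
and $N_m$ is uniformly integrable.

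Give $(\epsilon,k)$ the mark $(\epsilon,t_k)$. The point processes formed by the marks of $\Xi$ are tight, since their intensities converge weakly. The limiting intensity is $\frac\alpha2|t|^{-\alpha-1}\mathrm I\{|t|>\eta\}\,dt$ on each of the two layers. By the last two paragraphs, the factorial moments of any limit process are the limits of the expected numbers of clean tuples with prescribed marks. By Lemma \ref{lem:gp}, these are products of the intensities. The limit is therefore a Poisson process.

The two sums thus converge to independent compound Poisson variables with the above L\'evy measure. Letting $\eta\to0$ gives $\mathsf S_\alpha\otimes\mathsf S_\alpha$.

\subsection{The case $\kappa<\kappa_c$}

\emph{Step 1: truncation.} Let $J=\lceil d^3/\rho_n\rceil=n^{o(1)}$. Let $\phi$ be the Fej\'er mean of the indicator of $[-r_n,r_n]\subset\T$, with
\[
\hat\phi(m)=\rho_n\sinc(\rho_nm)\,(1-|m|/J)_+ .
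\]
Then $0\le\phi\le1$ and $\int\phi=\rho_n$, and the squared $L^2$-distance from $\phi$ to the indicator is at most $C/J$. For $g_0=\phi^{\otimes d}/\sqrt{a_n}$, telescoping gives $n\|g_0-f/\sqrt{a_n}\|_2^2\le C/d$.

If $\kappa=0$, put $g=g_0$. If $\kappa>0$, obtain $g$ from $g_0$ by deleting the frequencies summed in Lemma \ref{lem:cube}(a). Write $\tau_k=n\hat g(k)$. In both cases $n\|g\|_2^2\le1$ and $|\tau_k|\le\sqrt{a_n}$. When $\kappa>0$ we also have
\begin{equation}\label{eq:small}
\|g\|_\infty+\max_k|\tau_k|+\sqrt n\,\|g-g_0\|_2\le e^{-cd}.
\end{equation}
By \eqref{eq:var}, we may replace $t_k$ by $\tau_k$ in $X$ and $X'$. We show that the joint moments of these new variables tend to those of two independent standard Gaussians.

\emph{Step 2: expansion over subspaces.} Fix $m_1,m_2\ge0$ and let $m=m_1+m_2\ge1$. Since $\xi_k-1/n=\frac1n\sum_{l\ne0}\ee(l(k\cdot\mathbf z-j)/n)$,
\[
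\E X^{m_1}X'^{m_2}=n^{-m}\sum_{\mathbf k}N(\mathbf k)\prod_{i=1}^m\tau_{k_i}.
\]
The sum runs over $\mathbf k=(k_1,\dots,k_m)$ with $\|k_i\|_\infty\le J$, and $N(\mathbf k)$ counts the solutions modulo $n$, with all $l_i\neq0$, of
\begin{equation}\label{eq:rel}
\sum_il_ik_i=0,\qquad\sum_{i\le m_1}l_i=0,\qquad\sum_{i>m_1}l_i=0 .
\end{equation}
Let $R(\mathbf k)\subset\R^m$ be the real solution space of \eqref{eq:rel}. By the fact on ranks, $N(\mathbf k)=0$ if $R(\mathbf k)$ lies in a coordinate hyperplane. Otherwise, inclusion--exclusion shows that $N(\mathbf k)$ depends only on $R=R(\mathbf k)$ and equals $(1+O(1/n))n^{\dim R}$.

Let $\mathcal R$ be the family of spaces $R(\mathbf k)$ contained in no coordinate hyperplane. Each $R^\perp$ is spanned by integer vectors in $[-J,J]^m$, so $|\mathcal R|=n^{o(1)}$. For $R\in\mathcal R$ define
\[
I^\circ(R)=n^{\dim R-m}\sum_{R(\mathbf k)=R}\ \prod_i\tau_{k_i},\qquad
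I(R)=n^{\dim R-m}\sum_{R(\mathbf k)\supseteq R}\ \prod_i\tau_{k_i}.
\]
Then
\begin{equation}\label{eq:rog}
\E X^{m_1}X'^{m_2}=\sum_{R\in\mathcal R}(1+O(1/n))\,I^\circ(R),\qquad I(R)=\sum_{R'\supseteq R}n^{\dim R-\dim R'}I^\circ(R').
\end{equation}
Let $T_R\subset\T^m$ be the image of $R$, a subtorus with its Haar probability measure. View $T_R^d$ as a set of tuples $(y_1,\dots,y_m)$ of points of $\T^d$. Fourier expansion gives
\begin{equation}\label{eq:I}
I(R)=n^{\dim R}\int_{T_R^d}\prod_{i=1}^mg(y_i)\,dy .
\end{equation}

\emph{Step 3: subspaces of large height.} Let $H(R)$ be the covolume of the lattice $R^\perp\cap\Z^m$, and let $q=m-\dim R$ be its rank. This lattice has $q$ independent vectors in $[-J,J]^m$, so its covering radius is $O(J)$. It therefore has at most $CJ^q/H(R)$ points in that box. If $R(\mathbf k)=R$, each of the $d$ vectors $(k_1^{(i)},\dots,k_m^{(i)})$ is such a point. Using $J^d\le(2d^3)^dn$ and $a_n\le e^{Cd}$, we get
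\[
|I^\circ(R)|\le n^{-q}a_n^{m/2}\big(CJ^q/H(R)\big)^d\le\big(Cd^{3m}/H(R)\big)^d .
\]
Since $H(R)$ is the length of the integer Pl\"ucker vector of the lattice, at most $Cx^C$ spaces have $H(R)\le x$. Hence the spaces with $H(R)>d^{3m+1}$ contribute $o(1)$ to the moment in \eqref{eq:rog}. Only $d^{O(1)}$ spaces remain.

\emph{Step 4: the product kernel.} The coordinate forms $l_1,\dots,l_m$ on $R$ define a matroid on $[m]=\{1,\dots,m\}$, with rank function $\rk$. If $B$ is an independent set, then $(y_i)_{i\in B}$ is uniformly distributed under the measure in \eqref{eq:I}. Replacing $g$ by $g_0$ in \eqref{eq:I} gives
\[
I_0(R)=a_n^{\dim R-m/2}\,\omega_R^d,\qquad \omega_R=\rho_n^{-\dim R}\int_{T_R}\prod_i\phi(y_i)\,dy\in[0,1].
\]
Call $R$ \emph{simple} if every minimal linear relation among the forms is $l_i=\pm l_{i'}$. A simple space has a basis of $\pm1$ vectors supported on the blocks of a partition of $[m]$, so there are boundedly many. By \eqref{eq:rel}, each block has at least two elements, and $\dim R\le m/2$.

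Equality holds exactly when $R$ is defined by equations $l_i=-l_{i'}$ that pair the indices within $\{1,\dots,m_1\}$ and within its complement. Call these spaces \emph{pairings}. They all belong to $\mathcal R$ for large $d$. For a pairing, $I_0(R)=(n\|g_0\|_2^2)^{m/2}\to1$. For any other simple space, $I_0(R)\le a_n^{-1/2}$.

If $R$ is not simple, we claim that $\omega_R\le1-c$. Take a minimal relation $\sum_{i\in P}q_il_i=0$, with coprime nonzero integers $q_i$, that is not of the above form. Then $|P|\ge2$. Extend all but one element of $P$ to a basis $B$, and bound the factors outside $B\cup P$ by one. Fourier expansion gives
\[
\omega_R\le\rho_n\sum_{j\in\Z}\prod_{i\in P}|\sinc(\rho_njq_i)| .
\]
If all $|q_i|=1$, then $|P|\ge3$ and the right side is at most $Z_{\rho_n}(3)\le1-c$. Otherwise some $|q_i|\ge2$. At least half of the integers in $[1,\rho_1/\rho_n]$ are not multiples of $q_i$, and each contributes at least $c\rho_n$ to $Z_{\rho_n}(2)=1$. Hence $\rho_n\sum_j\sinc^2(\rho_njq_i)\le1-c$. The Cauchy--Schwarz inequality, applied to this factor and one other, proves the claim.

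When $\kappa=0$ we have $I=I_0$ and $a_n=e^{o(d)}$. In that case we have shown that, uniformly over $\mathcal R$,
\begin{equation}\label{eq:tri}
I(R)=\begin{cases}1+o(1)&\text{if $R$ is a pairing,}\\ o(1)&\text{if $R$ is simple and not a pairing,}\\ O(e^{-cd})&\text{if $R$ is not simple.}\end{cases}
\end{equation}

\emph{Step 5: proof of \eqref{eq:tri} for $\kappa>0$.} Suppose first that $[m]$ is the disjoint union of two bases. Then $\dim R=m/2$. By Cauchy--Schwarz, the expression \eqref{eq:I} with arbitrary kernels $g_1,\dots,g_m$ has modulus at most $\prod_i\sqrt n\|g_i\|_2$. Hence \eqref{eq:small} gives $|I(R)-I_0(R)|\le me^{-cd}$, and \eqref{eq:tri} follows from Step 4. This case includes the pairings.

For the other spaces we use Edmonds' packing and covering theorems \cite{oxley}. A matroid on a set $E$ has two disjoint bases if $|E\setminus B|\ge2(\rk E-\rk B)$ for all $B\subset E$. It is covered by two bases if $|B|\le2\rk B$ for all $B\subset E$.

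Choose $D\subset[m]$ maximizing $|D|-2\rk D$. Let $F=[m]\setminus D$, and view $R_F=\{l\in R:l_i=0\text{ for }i\in D\}$ as a subspace of $\R^F$. It has dimension $\dim R-\rk D$, and its matroid is the contraction by $D$. By maximality, the restriction to $D$ satisfies the packing condition and the contraction satisfies the covering condition. The dual of the contraction, which is the matroid of $R_F^\perp\subset\R^F$, therefore has two disjoint bases. Let $q'=|F|-\dim R_F$ be their size.

Averaging \eqref{eq:I} over translations by $T_{R_F}^d$ gives
\[
I(R)=n^{\rk D}\int_{T_R^d}\Psi(y)\prod_{i\in D}g(y_i)\,dy,\qquad
\Psi(y)=n^{\dim R_F}\int_{T_{R_F}^d}\prod_{i\in F}g(y_i+w_i)\,dw .
\]
In the Fourier expansion of $\Psi$, only tuples $(k_i)_{i\in F}\in(R_F^\perp\cap\Z^F)^d$ occur. Such a tuple is determined by its restriction to either of the two dual bases. By Cauchy--Schwarz and $\sum_k\tau_k^2\le n$,
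\[
|\Psi(y)|\le n^{-q'}\sum_{(k_i)}\prod_{i\in F}|\tau_{k_i}|\le\big(\max_k|\tau_k|\big)^{|F|-2q'} .
\]
A second application of Cauchy--Schwarz, with the two disjoint bases of $D$, yields
\[
|I(R)|\le\|g\|_\infty^{\,|D|-2\rk D}\,\big(\max_k|\tau_k|\big)^{|F|-2q'} .
\]
Both exponents are nonnegative integers. If both vanished, we would have $m=2\dim R$ and $|B|\le2\rk B$ for all $B\subset[m]$. Then $[m]$ would be a disjoint union of two bases, which we have excluded. So \eqref{eq:small} gives $|I(R)|\le e^{-cd}$, and \eqref{eq:tri} holds.

\emph{Step 6: conclusion.} By \eqref{eq:tri}, $I$ is bounded on $\mathcal R$. Since $|\mathcal R|=n^{o(1)}$, downward induction on $\dim R$ in the second identity of \eqref{eq:rog} gives $|I^\circ(R)-I(R)|\le n^{-1+o(1)}$. We sum \eqref{eq:tri} over the $d^{O(1)}$ spaces left after Step 3. The moment $\E X^{m_1}X'^{m_2}$ tends to the number of pairings, which is the corresponding moment of $\mathsf S_2\otimes\mathsf S_2$. \qed

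\end{document}
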